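# When Do Eigenvalues Determine the Rates of Product Kernel Regression? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates for regression with Gaussian, Mehler and Laguerre product kernels have recently been derived from eigenvalues alone when $n\asymp d^\gamma$. We determine how far this principle extends. There is an explicit critical source exponent $s_*$, given by a logarithmic Sobolev constant of one coordinate, with three properties.

1. For $s>s_*$, the eigenvalues give the minimax risk up to constants, for all $n$ and $d$.
2. For $s<s_*$ and Gaussian or Mehler kernels in fixed or slowly growing dimension, the eigenvalue rate is *wrong by a power of $n$*. We find the true minimax exponent. It is the value of a planar obstacle problem and has a phase transition of order $3/2$ at $s_*$.
3. In the same setting, optimally tuned kernel ridge regression attains the minimax exponent *if and only if* $s=1$ or $\min\{s,2\}\ge s_*$.

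For the Gaussian kernel of unit bandwidth on standard normal inputs, $s_*\approx0.929$.

## 1 Introduction

Rates in kernel regression are usually computed in the Gaussian sequence model, where only the eigenvalues and the source exponent $s$ appear. For bounded kernels and $s\ge1$ this is well justified (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2016). For $s<1$, the standard justification uses an embedding into $L^\infty$ (Fischer and Steinwart, 2020). Under the best possible embedding index, kernel ridge regression (KRR) is minimax optimal for every $s\in(0,1)$ (Zhang et al., 2023).

Zhou, Li, Cheng and Lin (2026) dispense with conditions on eigenfunctions for bounded product kernels when $n\asymp d^\gamma$. Their domains may be unbounded. They recover the rates known on the sphere, including the optimality of KRR for $s\le1$, apart from a range of small $s$ and $\gamma$.

Their argument needs $\lambda\gg1/n$, which is enough for polynomial sample sizes. For larger $n$, the eigenvalue rate calls for $\lambda\ll1/n$. The embedding theory does not reach this range either: for the Gaussian kernel on Gaussian inputs, no $[\mathcal H]^s$ with $s<1$ embeds into $L^\infty$. So even in this basic example one may ask: *do the eigenvalues determine the minimax rate, and does KRR attain it?* We show that both answers change at one explicit value of $s$.

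### 1.1 Contributions and Related Works

**A dimension-free theorem above the threshold.** Theorem 3.1 gives the order of the minimax risk for all $(n,d)$ at once. It covers the Mehler and Laguerre kernels, whose unbounded diagonals violate the boundedness assumption of Zhou et al. (2026). Other results on general domains assume hypercontractivity or concentration of the features (Misiakiewicz and Saeed, 2024; Lu et al., 2026; Cheng, 2026).

**The exact exponent below the threshold.** Theorem 3.4 identifies the minimax exponent when the eigenvalues fail. Pathak, Wainwright and Xiao (2024) characterize minimax risks over ellipsoids by a variational formula involving an expectation over the design. They show by examples that the design matters. Biau (2026) studies such effects on finite domains. We know of no earlier threshold or exponent for the kernels considered here.

**A complete answer for KRR.** Theorem 3.6 decides the optimality of KRR for every $s>0$. In particular, misspecified KRR is polynomially suboptimal for the ordinary Gaussian kernel on Gaussian data. This contrasts with the optimality of Gaussian kernel methods on Sobolev classes (Lin and Reimherr, 2025).

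**Origin of the methods.** Hermite least squares with Gaussian samples is known to be stable only up to degree of order $\log n$ (Glasserman and Yu, 2004). Power laws for stable analytic extrapolation appear in Demanet and Townsend (2019) and Batenkov, Demanet and Mhaskar (2019), in settings where polynomial least squares is near-optimal. Our barriers come from weighted potential theory (Saff and Totik, 1997). Extremal functions and $L^2$ extension are standard tools for Bergman kernels (Berman, 2009). Our main new ingredient is a rigidity principle: an optimal extrapolation rule determines the smoothness class for which it is optimal (Lemmas B.5 and B.6).

**Notations.** We write $\|\cdot\|$ for the $L^2(\mu)$ norm, $\|\cdot\|_n$ for the empirical norm, and $N=\log n$. The relation $a_n\lessapprox b_n$ means $a_n\le n^{o(1)}b_n$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries

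We observe $Y_i=f^*(X_i)+\epsilon_i$ for $i\le n$, where the $X_i\sim\mu$ and $\epsilon_i\sim\mathcal N(0,1)$ are independent.

**Assumption 2.1 (product kernel).** The kernel $k$ and the measure $\mu$ are products of $d$ factors from the table below. A factor with parameter $\beta>0$ has eigenvalues $c_\beta e^{-\beta j}$, $j\ge0$.

| Factor | Input law | Kernel or eigenfunctions | $c_\beta$ | $s_*$ |
|---|---|---|---|---|
| Gaussian | $\mathcal N(0,1)$ | $e^{-(x-x')^2/(2h^2)}$, $h=2\sinh(\beta/2)$ | $1-e^{-\beta}$ | $\frac2\beta\tanh\frac\beta2$ |
| Mehler | $\mathcal N(0,1)$ | Hermite polynomials | $1$ | $2/\beta$ |
| Laguerre | $\mathrm{Gamma}(\alpha+1,1)$, $\alpha\ge-\frac12$ | Laguerre polynomials | $1$ | $4/\beta$ |

The *critical exponent* $s_*$ of $k$ is the largest value among its factors.

Write $k(x,x')=\sum_j\lambda_je_j(x)e_j(x')$ with $1\ge\lambda_1\ge\lambda_2\ge\cdots$. For $f=\sum f_je_j$, set $\|f\|_{[\mathcal H]^s}^2=\sum\lambda_j^{-s}f_j^2$, and let $\mathcal H=[\mathcal H]^1$. The minimax risk and the *eigenvalue rate* are
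$$M_n(s)=\inf_{\hat f}\sup_{\|f^*\|_{[\mathcal H]^s}\le1}\mathbb E\|\hat f-f^*\|^2,\qquad \Phi_n(s)=\min_{J\ge0}\Big(\frac Jn+\lambda_{J+1}^s\Big).$$

The KRR estimator is $\hat f_\lambda(z)=\sum_i\omega_i(z)Y_i$, where $\omega(z)=(\mathbb K(\mathbf X,\mathbf X)+n\lambda)^{-1}\mathbb K(\mathbf X,z)$. Its optimally tuned risk is
$$K_n(s)=\inf_{\lambda>0}\sup_{\|f^*\|_{[\mathcal H]^s}\le1}\mathbb E\|\hat f_\lambda-f^*\|^2 .$$
Let $B_s(z)$ be the supremum of $|f(z)-\sum_i\omega_i(z)f(X_i)|$ over the unit ball of $[\mathcal H]^s$. Then
$$B_1(z)^2+n\lambda|\omega(z)|^2=\sup\big\{f(z)^2:\ \|f\|_{\mathcal H}^2+\lambda^{-1}\|f\|_n^2\le1\big\},\tag{1}$$
since both sides equal $k(z,z)-\mathbb K(z,\mathbf X)\omega(z)$.

## 3 Main Results

**Theorem 3.1 ($s>s_*$).** Suppose that Assumption 2.1 holds and $s_*\le\theta s$ with $\theta<1$. Then for all $n,d\ge1$,
$$c\,\Phi_n(s)\le M_n(s)\le C_\theta\,\Phi_n(s),$$
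where $c$ is absolute and $C_\theta$ depends only on $\theta$. The lower bound holds for every $s>0$.

The remaining theorems concern the following setting.

**Assumption 3.2.** All factors equal one fixed Gaussian or Mehler factor, and $d=d(n)=o(\log n/\log\log n)$. In particular, $d$ may be fixed.

Here at most $(CN)^d=n^{o(1)}$ eigenvalues exceed $n^{-1/s}$. The eigenvalues therefore predict $\Phi_n(s)=n^{-1+o(1)}$ for every $s>0$.

**Definition 3.3.** Let $t=2/\sqrt{\beta s_*}$ and $I=[-t,t]$. For $a>0$ and $w\in\mathbb C$, put
$$Q_a(w)=-\frac\tau2(\operatorname{Re}w)^2+\frac1{2\tau}(\operatorname{Im}w)^2,\qquad\tau=\tanh\frac a2 .$$
For $L>0$, call a subharmonic function $v$ on $\mathbb C$ *$(a,L)$-admissible* if $v\le Q_a$ on $\mathbb C$ and $v\le-L$ on $I$. Let $U_{a,L}$ be the supremum of the admissible functions, and set
$$A(a,L)=L+\sup_{\mathbb R}U_{a,L},\qquad E(s)=1-A(s\beta,1).$$

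**Theorem 3.4 (exact minimax exponent).** Under Assumption 3.2, for every $s>0$,
$$M_n(s)=n^{-E(s)+o(1)} .$$
This rate is attained by KRR with the kernel $\sum_j\lambda_j^se_j(x)e_j(x')$ and $\lambda=1/n$. Moreover:

- (i) if $s\ge s_*$, then $E(s)=1$;
- (ii) if $s<s_*$, then $s/s_*<E(s)<1$;
- (iii) as $s\uparrow s_*$, we have $1-E(s)\sim\frac{t^2}{3\sqrt2}\,(s_*/s-1)^{3/2}$.

**Elaboration of Theorem 3.4.** In suitable units, the inputs fill a ball of radius $t\sqrt{\log n}$. The constraint on $I$ says that a function is below the noise level on this ball. The obstacle $Q_{s\beta}$ expresses the source condition. For $s<s_*$, a function can satisfy both and still carry mass $n^{-E(s)}\gg1/n$ outside the ball. The best estimator extrapolates into that region, and $n^{A}$ is the factor by which it amplifies the noise variance.

**Remark 3.5.** The lower bound uses a single coordinate and loses only a factor $c_\beta^s$ for each of the others. Hence, for $s<s_*$, the eigenvalue rate fails polynomially whenever $d\le c\log n$, with $c$ small enough.

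**Theorem 3.6 (optimality of KRR).** Suppose that Assumption 3.2 holds.

- (i) If $s=1$ or $\min\{s,2\}\ge s_*$, then $K_n(s)=n^{-E(s)+o(1)}$.
- (ii) In every other case, there is $\varepsilon>0$ such that $K_n(s)\ge n^{\varepsilon}M_n(s)$ for all large $n$.

## 4 Applications to Large Dimensional Product Kernels

In the scaling of Zhou et al. (2026), every factor has $e^{-\beta}\asymp1/d$. Then $s_*\asymp1/\log d$, so each fixed $s$ eventually lies above the threshold.

**Corollary 4.1.** Fix $s>0$. Suppose that Assumption 2.1 holds with $c/d\le e^{-\beta}\le C/d$ for all factors, and let $d\to\infty$. Then $M_n(s)\asymp\Phi_n(s)$ uniformly in $n$. In particular:

- (i) if $n\asymp d^\gamma$ with $\gamma>0$, then $M_n(s)\asymp\min_{p=0,1,\dots}\big(d^{p-\gamma}+d^{-(p+1)s}\big)$;
- (ii) if $\log n\sim d^q$ with $0<q<1$, then $M_n(s)=n^{-s/(s+1-q)+o(1)}$.

*Proof.* There are $\binom{d+p}p$ eigenvalues of total degree at most $p$. Those of degree $p$ lie between $c'(c/d)^p$ and $(C/d)^p$. This gives (i). For (ii), balance the two terms of $\Phi_n$ at $p\sim d^q/((s+1-q)\log d)$, where $\log\binom{d+p}p\sim(1-q)p\log d$. ∎

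**Beyond the periodic plateau.** Part (i) gives the minimax rates of Zhou et al. (2026) for these kernels without their logarithmic factor, their $d^{-\epsilon}$ loss, or their restriction on $\gamma$. Part (ii) shows that the plateaus give way to a power law at larger sample sizes.

**The Gaussian kernel.** For bandwidth $h$ and standard normal inputs,
$$s_*=\frac{h}{\sqrt{4+h^2}\,\operatorname{arsinh}(h/2)}<1 .$$
This is about $0.93$, $0.80$ and $0.42$ for $h=1,2,10$. In any fixed dimension, the eigenvalue exponent is correct exactly when $s\ge s_*$, and KRR attains the minimax exponent in exactly the same range. The bandwidth $h\asymp\sqrt d$ hides the threshold in the limit $d\to\infty$, but the threshold is present for every $d$.

**A new saturation effect.** For a Mehler kernel with $\beta<2$, we have $s_*>1$. KRR is then optimal at $s=1$ and polynomially suboptimal at every other $s<s_*$. Thus saturation can begin at $s=1$ even in dimension one.

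## 5 Conclusion

One log-Sobolev constant decides whether eigenvalues suffice for these kernels. Above it, they give the minimax risk for all $n$ and $d$. Below it, the risk at large sample sizes is governed by extrapolation, and KRR is optimal only if its kernel matches the source class exactly.

We have not computed the size of the gap in Theorem 3.6(ii), or the exponent for $s<s_*$ when $d\asymp\log n$. For Laguerre factors, we have proved only the result above the threshold.

## A Examples of Product Kernels

### A.1 The Gaussian and Mehler Kernels

Let $\psi_j(x)=(2\pi)^{-1/4}e^{-x^2/4}\mathrm{He}_j(x)/\sqrt{j!}$ be the Hermite functions. Put $u=\beta s_*/2$. Thus $u=1$ for a Mehler factor, $u=\tanh(\beta/2)$ for a Gaussian factor, and $t^2=2/u$.

From now on, rescale each input coordinate to have law $\mathcal N(0,1/u)$, and let $p$ denote the density of the inputs. In both cases the one-dimensional eigenfunctions are $\psi_j/\sqrt p$. For the Gaussian factor this follows from Lemma C.1 with $r=e^{-\beta}$:
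$$(1-r)\sum_jr^j\frac{\psi_j(x)\psi_j(x')}{\sqrt{p(x)p(x')}}=\exp\Big(-\frac{r(x-x')^2}{2(1-r^2)}\Big),\qquad\frac{1-r^2}r=\frac{h^2}u .$$

Now suppose that Assumption 3.2 holds, so that $N^{Cd}=n^{o(1)}$. Let $f\in[\mathcal H]^\sigma$ and $\tau=\tanh(\sigma\beta/2)$. By Lemma C.1 and Cauchy–Schwarz, $g=f\sqrt p$ extends to an entire function on $\mathbb C^d$, and
$$|g(x+iy)|^2\le C^d\exp\Big(-\frac\tau2|x|^2+\frac1{2\tau}|y|^2\Big)\|f\|_{[\mathcal H]^\sigma}^2.\tag{2}$$

Conversely, let $\mathcal F_a$ be the space of entire functions $G$ on $\mathbb C$ with $\|G\|_a^2:=\int_{\mathbb C}|G|^2n^{-Q_a}<\infty$. Define
$$f_G(x)=G\big(x^{(1)}/\sqrt N\big)\chi(x),\qquad\chi(x)=p(x)^{-1/2}\prod_{l\ge2}\psi_0(x^{(l)}).$$
Lemma C.1 gives, for every Borel set $S\subset\mathbb R$,
$$\|f_G\|_{[\mathcal H]^\sigma}\lessapprox\|G\|_{\sigma\beta},\qquad\int_{x^{(1)}\in\sqrt NS}|f_G|^2\,d\mu=\sqrt N\int_S|G|^2 .\tag{3}$$
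Finally, the Gaussian tail bound gives
$$\mu\big(x^{(1)}\notin\sqrt NI\big)=o(1/n).\tag{4}$$

### A.2 The Logarithmic Sobolev Inequality

Write $\operatorname{Ent}(f^2)=\int f^2\log(f^2/\|f\|^2)\,d\mu$.

**Lemma A.1.** Under Assumption 2.1, $\operatorname{Ent}(f^2)\le s_*\sum_jf_j^2\log(1/\lambda_j)$.

*Proof.* Entropy is subadditive on product spaces, and $\log(1/\lambda_j)$ is a sum of nonnegative contributions from the factors. It therefore suffices to treat one factor. Let $\|f\|=1$, index the eigenfunctions by their degree $j$, and put $m=\sum jf_j^2$.

For a Mehler factor, Lemma C.2 gives $\operatorname{Ent}(f^2)\le2\int f'^2d\mu=2m$.

For a Laguerre factor, $y=2\sqrt x$ has density proportional to $y^{2\alpha+1}e^{-y^2/4}$. Lemma C.2 with curvature $1/2$ gives $\operatorname{Ent}(f^2)\le4\int xf'^2d\mu=4m$.

For a Gaussian factor, let $g=f\sqrt p$. Lemma C.2 for $\mathcal N(0,u)$, rewritten for Lebesgue measure, reads
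$$\int g^2\log g^2\le2u\int g'^2-1-\tfrac12\log(2\pi u).$$
Add $-\int g^2\log p$ and use $\int(g'^2+x^2g^2/4)=m+\frac12$. This gives
$$\operatorname{Ent}(f^2)\le2um+u-1-\log u .$$
Here $2u=s_*\beta$ and $c_\beta=2u/(1+u)$. Put $\varepsilon=1-u$, and note that $s_*=u/\operatorname{artanh}u\ge\varepsilon$. Then
$$u-1-\log u=\sum_{l\ge1}\frac{\varepsilon^{l+1}}{l+1}\le\varepsilon\sum_{l\ge1}\frac{(1-2^{-l})\varepsilon^l}l=\varepsilon\log\frac1{c_\beta}\le s_*\log\frac1{c_\beta}.\qquad∎$$

## B Proofs

### B.1 Proof of Theorem 3.1

**Lower bound.** Apply Assouad's lemma to the functions $\delta\sum_{j\le J}\pm e_j$ with $\delta^2=\min\{\lambda_J^s/J,1/n\}$. Neighbouring laws have Kullback–Leibler divergence at most $2$, so $M_n\ge c\min\{\lambda_J^s,J/n\}$. Use this at the least $J$ with $\lambda_J^s\le J/n$, and at $J-1$. It follows that $M_n\ge c\Phi_n$.

**Upper bound.** We may assume $\theta\ge1/2$. Let $\varphi\ne0$ satisfy $\|\varphi\|_{[\mathcal H]^s}\le2$, and put $\ell=\log(4/\|\varphi\|^2)\ge0$. Lemma A.1 and Jensen's inequality give $\operatorname{Ent}(\varphi^2)\le\theta\ell\|\varphi\|^2$. Since $x\log x\ge-1/e$,
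$$(\ell+1)\int_{\varphi^2>4e}\varphi^2d\mu\le(\theta\ell+1/e)\|\varphi\|^2\le\theta(\ell+1)\|\varphi\|^2 .$$
Hence $\int\min\{\varphi^2,4e\}\,d\mu\ge(1-\theta)\|\varphi\|^2$. Let $\mathsf L$ denote the likelihood. For $f$ and $f^*$ in the unit ball, we obtain
$$\mathbb E\sqrt{\mathsf L(f)/\mathsf L(f^*)}=\Big(\int e^{-(f-f^*)^2/8}d\mu\Big)^n\le e^{-2c_\theta n\|f-f^*\|^2}.$$

We finish with an argument in the style of Barron and Cover (1991). Let $J$ attain $\Phi_n$. If $J=0$, take $\hat f=0$. Otherwise, let $\mathcal S$ be a maximal $\sqrt{J/n}$-separated subset, in $L^2$, of the part of the unit ball lying in $\operatorname{span}(e_1,\dots,e_J)$. Some $f_0\in\mathcal S$ satisfies $\|f_0-f^*\|^2\le\Phi_n$.

Let $\hat f$ maximize $\mathsf L$ over $\mathcal S$. A volume bound gives
$$\mathbb E\Big[\sqrt{\tfrac{\mathsf L(\hat f)}{\mathsf L(f^*)}}\,e^{c_\theta n\|\hat f-f^*\|^2}\Big]\le\sum_{f\in\mathcal S}e^{-c_\theta n\|f-f^*\|^2}\le\sum_{m\ge1}(2m+1)^Je^{-c_\theta J(m-1)^2}\le C_\theta^J .$$
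By Jensen's inequality and $\mathsf L(\hat f)\ge\mathsf L(f_0)$,
$$c_\theta n\,\mathbb E\|\hat f-f^*\|^2\le J\log C_\theta+n\Phi_n/4 .\qquad∎$$

### B.2 Proof of Theorem 3.4

Assumption 3.2 is in force from now on. Put $\kappa_0=t^2/4=1/(\beta s_*)$.

#### B.2.1 The Obstacle Problem

Define $m(\kappa)=\max_{\xi\ge0}(2\kappa\xi-\kappa_0\sinh2\xi)$. This is zero for $\kappa\le\kappa_0$. For $\kappa>\kappa_0$ it equals $\kappa_0\int_1^{\kappa/\kappa_0}\operatorname{arcosh}y\,dy$.

**Lemma B.1.** We have $0\le A(a,L)\le m(L/a)$. If $L>a\kappa_0$, then $U=U_{a,L}$ has the following further properties.

- (a) $A(a,L)\ge m(\kappa)>0$, where $\kappa>\kappa_0$ solves $a\kappa+C_a(\kappa-\kappa_0)^2=L$. The constant $C_a$ is locally bounded in $a$.
- (b) $U$ is admissible, continuous, and symmetric about both axes. It equals $-L$ on $I$ and is locally $C^{1,1}$ off $I$.
- (c) The open set $\Omega=\{U<Q_a\}$ is bounded and contains $I$. The set $\Omega\setminus I$ is connected, and $U$ is harmonic there.
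- (d) Every maximizer of $U$ on $\mathbb R$ lies in $\Omega\setminus I$.

*Proof.* Write $w=t\cosh(\xi+i\eta)$ with $\xi\ge0$, and set
$$V_\kappa=2\kappa\xi-\kappa_0\sinh2\xi\cos2\eta .$$
This function is continuous, harmonic off $I$, and zero on $I$. On $I$ we have $\partial_\xi V_\kappa\ge2(\kappa-\kappa_0)$. So $V_\kappa$ is subharmonic on $\mathbb C$ when $\kappa\ge\kappa_0$. Direct substitution gives
$$\frac{V_{\kappa_0}-Q_a}{2\kappa_0}=\cos^2\eta\,\big(\xi-\sinh\xi\cosh\xi+\tau\cosh^2\xi\big)+\sin^2\eta\,\big(\xi+\sinh\xi\cosh\xi-\tau^{-1}\sinh^2\xi\big).$$
The two brackets have derivatives $2\sinh\xi\,(\tau\cosh\xi-\sinh\xi)$ and $2\cosh\xi\,(\cosh\xi-\tau^{-1}\sinh\xi)$. Each bracket therefore has a unique, nondegenerate maximum at $\xi=a/2$, with value $a/2$. Each tends to $-\infty$ exponentially fast. Both are thus at most $a/2-c(\xi-a/2)^2$. Consequently
$$V_\kappa-Q_a\le a\kappa+C_a(\kappa-\kappa_0)^2\ \text{ on }\mathbb C,\qquad V_\kappa-Q_a=a\kappa\ \text{ on }\{\xi=a/2\}.$$

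By the maximum principle, every admissible $v$ satisfies $v+L\le V_{L/a}$ on the ellipse $\{\xi\le a/2\}$. On the real axis beyond this ellipse, $v\le Q_a$ and $Q_a$ decreases in $|w|$. Hence $A\le m(L/a)$. The function $-L-\operatorname{Re}(w^2)/2$ is admissible, so $A\ge0$.

Now let $L>a\kappa_0$. For $\kappa$ as in (a), the function $V_\kappa-L$ is admissible. This proves (a), and shows that
$$V_\kappa\le U+L\le V_{L/a}\quad\text{on }\{\xi\le a/2\}.\tag{5}$$
By (5), the upper semicontinuous regularization of $U$ is admissible, so it equals $U$. Also by (5), $U$ is continuous at points of $I$, with value $-L$. Symmetry and Lemma C.3 give the rest of (b), and harmonicity on $\Omega\setminus I$.

On $I$ we have $Q_a\ge-2\tau\kappa_0>-L$, so $I\subset\Omega$. Next, $Q_a$ is a positive multiple of $|w|^2$ plus a harmonic function. Replace $|w|^2$ by $R^2(1+\log(|w|^2/R^2))$ on $\{|w|<R\}$. For large $R$ the result is admissible, so $\Omega$ is bounded.

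On a component of $\Omega$ missing $I$, the function $Q_a-U$ would be positive, subharmonic, and zero on the boundary. This is impossible. So $\Omega$ is connected, and so is $\Omega\setminus I$.

By (a), a real maximizer $x$ lies outside $I$. There the derivative of $U$ along $\mathbb R$ vanishes, while that of $Q_a$ does not. Since $U\le Q_a$, this forces $U(x)<Q_a(x)$. ∎

#### B.2.2 Peak Functions and a Sampling Inequality

The quadratic form $\tilde Q_a(w)=Q_a(w)+\operatorname{Re}(w^2)/2$ is positive definite.

**Lemma B.2 (peak functions).** Let $L>a\kappa_0$, let $U=U_{a,L}$, and let $(w_n)$ be a bounded sequence. There are $G=G_n\in\mathcal F_a$ such that
$$\|G\|_a\le C,\qquad|G|^2\lessapprox n^U\ \text{locally uniformly},\qquad|G(w_n)|^2\gtrapprox n^{U(w_n)}.$$

*Proof.* Apply Lemma C.4 at $w_n$ to $\phi=(N-1)U-\operatorname{Re}(w^2)/2$. The third bound is immediate. The first follows from $\phi\le NQ_a-\tilde Q_a$. The second follows from the sub-mean value inequality on discs of radius $1/N$ and the continuity of $U$. ∎

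**Lemma B.3 (sampling inequality).** There is an event $\mathcal G$, depending only on the inputs, whose complement has probability at most $e^{-cN^2}$, even conditionally on any one input. For fixed $\sigma,L>0$, put $a=\sigma\beta$ and
$$W(z)=\sup\big\{f(z)^2:\ \|f\|_{[\mathcal H]^\sigma}^2+n^L\|f\|_n^2\le1\big\}.$$
Then $\int W\,d\mu\lessapprox1$ always, and on $\mathcal G$:

- (a) $\sup_zp(z)W(z)\lessapprox n^{A(a,L)-L}$ and $\int W\,d\mu\lessapprox n^{A(a,L)-L}$;
- (b) if $L>a\kappa_0$ and $|z_n|/\sqrt N\to x$, then $p(z_n)W(z_n)\lessapprox n^{U_{a,L}(x)}$.

*Proof.* Choose $\delta\to0$ with $\delta N/(d\log N)\to\infty$. Let $\mathbb B\subset\mathbb R^d$ be the centred ball of radius $(1-\delta)t\sqrt N$. Consider the grid cubes of side $N^{-4}$ contained in $\mathbb B$. There are $n^{o(1)}$ of them. On each, $p$ varies by a factor at most $2$, and the expected number of inputs is at least $n^\delta N^{-5d}\ge N^2$.

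Let $\mathcal G$ be the event that every cube receives at least half its expected number. Chernoff's inequality gives the probability bound.

Take $f$ as in the definition of $W$, and let $g=f\sqrt p$. On $\mathcal G$, every cube contains an input with
$$g(X_i)^2\le4N^{4d}\|f\|_n^2\lessapprox n^{-L}.$$
Apply (2) and Cauchy's estimates on complex lines through $0$. They show that the Taylor polynomial $\Pi$ of $g$ of degree $\lceil CN\rceil$ satisfies $|g-\Pi|\le n^{-L}$ on $\mathbb B$, for $C$ large. Every point of $\mathbb B$ is within $2\sqrt dN^{-4}$ of a selected input. By Lemma C.5, $\sup_{\mathbb B}|\Pi|$ is at most twice the maximum of $|\Pi|$ over these inputs. Thus $\sup_{\mathbb B}g^2\lessapprox n^{-L}$.

Together with (2), this yields a deterministic $\varepsilon_n\to0$ such that, for each unit vector $\mathbf e\in\mathbb R^d$, the function
$$w\mapsto(1-\delta)^{-2}\Big(N^{-1}\log\big|g\big((1-\delta)\sqrt N\,w\mathbf e\big)\big|^2-\varepsilon_n\Big)$$
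is $(a,L)$-admissible. It is therefore at most $U_{a,L}$. This gives the first bound in (a), and (b) follows by continuity.

For the integral in (a), use the first bound on a ball of radius $R\sqrt N$, whose volume is $n^{o(1)}$. Outside this ball use (2), with $R$ large. The unconditional bound follows from (2) alone. ∎

#### B.2.3 Final Proof of Theorem 3.4

**The exponent.** Take $a=s\beta$ and $L=1$, so that $L/a=\kappa_0s_*/s$. Lemma B.1 gives (i), and $E(s)<1$ for $s<s_*$.

Put $\delta=s_*/s-1\downarrow0$. Both $L/a$ and the $\kappa$ of Lemma B.1(a) equal $\kappa_0(1+\delta+O(\delta^2))$. Hence $A\sim\frac{2\sqrt2}3\kappa_0\delta^{3/2}$, which is (iii).

For $s<s_*$, put $\theta=s/s_*=a\kappa_0$, and let $x$ maximize $U=U_{a,1}$ on $\mathbb R$. The function $\theta U+(1-\theta)Q_a$ is $(a,\theta)$-admissible and $A(a,\theta)=0$. Its value at $x$ is therefore at most $-\theta$. By Lemma B.1(d), this value exceeds $U(x)=-E(s)$. This proves (ii).

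**Upper bound.** Apply (1) to the kernel of $[\mathcal H]^s$ with $\lambda=1/n$. The conditional mean squared error at $z$ is at most $W(z)$, with $\sigma=s$ and $L=1$. Lemma B.3(a) then bounds the risk by $n^{-E(s)+o(1)}$.

**Lower bound.** For $s\ge s_*$, use $M_n\ge c\Phi_n$. For $s<s_*$, let $G$ be a peak function at the maximizer $x$, with $G(x)>0$. Replacing $G(w)$ by $(G(w)+\overline{G(\bar w)})/2$ makes it real on $\mathbb R$.

Cauchy's estimate gives $|G'|\lessapprox G(x)$ within distance $1/N$ of $x$. So $G\ge G(x)/2$ on an interval of length $n^{-o(1)}$. By (3), a multiple $f=n^{-o(1)}f_G$ satisfies
$$\|f\|_{[\mathcal H]^s}\le1,\qquad\int_{x^{(1)}\in\sqrt NI}f^2d\mu\le\frac1n,\qquad\|f\|^2\gtrapprox n^{-E(s)}.$$
By (4), the Hellinger affinity between the samples generated by $f$ and by $0$ is
$$\Big(\int e^{-f^2/8}d\mu\Big)^n\ge(1-2/n)^n .$$
Le Cam's two-point bound gives $M_n\ge c\|f\|^2$. ∎

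### B.3 Proof of Theorem 3.6

#### B.3.1 Rigidity of Optimal Extrapolation

Fix $x>t$. An *extrapolation rule at $x$* is a sequence of functionals
$$\Lambda_nG=G(x_n)-\int_IG\,d\nu_n,$$
where $x_n\to x$ are real and $\nu_n$ is a signed measure on $I$. Write $|\nu_n|$ for its total variation and $\|\Lambda_n\|_a$ for the norm of $\Lambda_n$ on $\mathcal F_a$.

For $L>a\kappa_0$, call the rule *$(a,L)$-optimal* if $x$ maximizes $U=U_{a,L}$ on $\mathbb R$ and
$$\|\Lambda_n\|_a^2\lessapprox n^{U(x)},\qquad|\nu_n|^2\lessapprox n^{U(x)+L}.\tag{6}$$

**Lemma B.4.** Let $L>a\kappa_0$, and let $x$ maximize $U=U_{a,L}$ on $\mathbb R$. If the first bound in (6) holds, then $|\nu_n|^2\gtrapprox n^{A(a,L)}$.

*Proof.* Suppose that $|\nu_n|^2\le n^{U(x)+\theta L}$ along a subsequence, where $a\kappa_0/L<\theta<1$. Let $G$ be a peak function at $x_n$ for $(a,\theta L)$. Then
$$n^{U_{a,\theta L}(x)}\lessapprox|G(x_n)|^2\le2|\Lambda_nG|^2+2|\nu_n|^2\sup_I|G|^2\lessapprox n^{U(x)}.$$
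However, $U_{a,\theta L}(x)\ge\theta U(x)+(1-\theta)Q_a(x)>U(x)$ by Lemma B.1(d). ∎

For entire $G$ and $w\notin I\cup\{x_n\}$, put $\mathcal TG(w)=\Lambda_n[G(\cdot)/(\cdot-w)]$. Let $H_0(w)=n^{-w^2/4}$ and $\mathcal C_0=\mathcal TH_0/H_0$. The function $\mathcal C_0$ depends on the rule, but not on $(a,L)$.

**Lemma B.5 (the rule determines $U$).** Let the rule be $(a,L)$-optimal. Let $D_0$ be a disc with closure in the upper half-plane, lying sufficiently close to $0$. Then, along a subsequence,
$$N^{-1}\log|\mathcal C_0(w)|^2\to U(x)-U(w)\quad\text{for almost every }w\in D_0 .$$

*Proof.* **Step 1: a commutator bound.** For $G,H\in\mathcal F_a$, the function $J(z)=(G(z)H(w)-G(w)H(z))/(z-w)$ is entire. For $w$ in a bounded set, the division increases the norm by a factor at most $CN$. This is clear on $|z-w|>1/N$. The integral of $|J|^2$ over $|z-w|\le1/N$ is at most its integral over $1/N<|z-w|<2/N$, and $n^{-Q_a}$ varies by a bounded factor on $|z-w|<2/N$. Applying $\Lambda_n$ to $J$ gives
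$$|H(w)\mathcal TG(w)-G(w)\mathcal TH(w)|\lessapprox n^{U(x)/2}\big(|H(w)|\,\|G\|_a+|G(w)|\,\|H\|_a\big).\tag{7}$$

**Step 2: the upper bound.** For $b\in\mathbb C$, the function $Q_a-\tilde Q_a(\cdot-b)$ is harmonic. So there is a zero-free entire function $H_b$ with
$$|H_b|^2=n^{Q_a-\tilde Q_a(\cdot-b)},\qquad\|H_b\|_a\le C.$$
For $b=0$ we take the function $H_0$ above. Put $\mathcal C_b=\mathcal TH_b/H_b$.

By Lemma B.1(c,d), we can join $D_0$ to $x$ by a finite chain of overlapping discs $D_j$ with closures in $\Omega\setminus I$. We can also choose points $b_j$ and $c>0$ with $|H_{b_j}|^2\ge n^{U+c}$ on $D_j$. For $j\ge1$, take $D_j$ small and centred at $b_j$. We may take $b_0=0$, because $U(0)=-L<0$.

Let $G$ be any peak function for $(a,L)$. On $D_j$ we have $|G/H_{b_j}|^2\lessapprox n^{-c}$. By (6), we also have $|(x_n-w)\mathcal TG(w)|^2\lessapprox n^{U(x)}$ there. Thus (7) yields
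$$|(x_n-w)G(w)\,\mathcal C_{b_j}(w)|^2\lessapprox n^{U(x)}\quad\text{on }D_j.\tag{8}$$
Choosing $G$ to peak at $w\in D_0$ gives $|\mathcal C_0(w)|^2\lessapprox n^{U(x)-U(w)}$.

**Step 3: the lower bound.** Now let $G$ peak at $x_n$, and set
$$Z_j(w)=\frac{(x_n-w)G(w)\,\mathcal C_{b_j}(w)}{G(x_n)} .$$
This function is holomorphic on $D_j$, and $|Z_j|\lessapprox1$ by (8). If $x\in D_j$, then $Z_j(x_n)=1$. Applying (7) to the pair $H_{b_j},H_{b_l}$ gives $|Z_j-Z_l|^2\lessapprox n^{-c}$ on $D_j\cap D_l$.

The subharmonic functions $\max\{N^{-1}\log|Z_j|^2,-c/2\}$ are therefore uniformly bounded, and they differ by $o(1)$ on overlaps. Along a subsequence they converge, in $L^1_{\rm loc}$ and almost everywhere, to a single subharmonic function $v\le0$ on $\bigcup_jD_j$.

The sub-mean value inequality at $x_n$ gives $v(x)\ge0$. By the maximum principle, $v\equiv0$. Hence $|Z_0(w)|=n^{o(1)}$ for almost every $w\in D_0$. Since $|G(w)|^2\lessapprox n^{U(w)}$, we conclude that $|\mathcal C_0(w)|^2\gtrapprox n^{U(x)-U(w)}$. ∎

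**Lemma B.6 ($U$ determines $a$).** Let $L>a\kappa_0$ and $L'>a'\kappa_0$. If $U_{a,L}-U_{a',L'}$ is constant on a disc sufficiently close to $0$, then $a=a'$.

*Proof.* Let $U=U_{a,L}$ and $F=2\,\partial U/\partial w$. The function $F$ is holomorphic on $\Omega\setminus I$ and locally Lipschitz off $I$. By analytic continuation, the two problems have the same $F$ near a thin ellipse $\Gamma$ surrounding $I$. It suffices to recover $a$ from this function.

Put $P=w+F$ and $R=w-F$, and define
$$\mathsf m=\oint_\Gamma PR^2\,dR,\qquad\mathsf m'=\oint_\Gamma RP^2\,dP .$$
Write $w=w_1+iw_2$. Outside $\Omega$ we have $\nabla U=\nabla Q_a$. There $R$ and $P$ equal the real-linear functions
$$R_0=(1+\tau)(w_1+iw_2/\tau),\qquad P_0=e^{-a}\overline{R_0}.$$
The form $dP\wedge dR$ vanishes on $\Omega\setminus I$, and equals $dP_0\wedge dR_0$ almost everywhere outside $\Omega$. Apply Stokes' theorem between $\Gamma$ and a large circle, and compare with Stokes' theorem for $P_0,R_0$ on the whole disc. This gives
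$$\mathsf m=\int_\Omega R_0^2\,dP_0\wedge dR_0,\qquad\mathsf m'=-\int_\Omega P_0^2\,dP_0\wedge dR_0 .$$
Since $\Omega$ is symmetric under conjugation, $\mathsf m'=-e^{-2a}\mathsf m$. It remains to show that $\mathsf m\ne0$. Integration by parts gives
$$\mathsf m+\mathsf m'=\oint_\Gamma(w^2-F^2)\,d(w^2+F^2)=-4\oint_\Gamma wF^2\,dw .$$

Write $w=t\cosh\zeta$ with $\zeta=\xi+i\eta$. The harmonic function $U+L$ vanishes on $\xi=0$. By reflection and symmetry, it extends to an odd function of $\zeta$. So $\phi=2\,\partial U/\partial\zeta$ is even and $2\pi i$-periodic, and is a holomorphic function of $w$ near $I$.

We have $F^2=\phi^2/(w^2-t^2)$. By (5) and symmetry, $\phi$ takes the same value $\phi_0\ge2(\kappa-\kappa_0)>0$ at $w=\pm t$. Therefore $\oint_\Gamma wF^2dw=2\pi i\,\phi_0^2\ne0$. Thus $\mathsf m\ne0$ and $e^{-2a}=-\mathsf m'/\mathsf m$. ∎

#### B.3.2 Final Proof of Theorem 3.6

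**Part (i).** The case $s=1$ is contained in Theorem 3.4. Otherwise take $\lambda=n^{-L}$ with $L=1/\min\{s,2\}\le\beta\kappa_0$, so that $A(\beta,L)=0$.

On $\mathcal G$, Lemma B.3(a) and (1) bound the variance by $n^{-1+o(1)}$. The same lemma gives
$$\|\varphi\|^2\lessapprox\|\varphi\|_n^2+\lambda\|\varphi\|_{\mathcal H}^2\quad\text{for all }\varphi\in\mathcal H.$$
Let $f_\lambda=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}f_j^*e_j$ and $\Delta=f^*-f_\lambda$. Then $\|\Delta\|^2\le\lambda^{\min\{s,2\}}=1/n$. For $\varphi=\mathbb E[\hat f_\lambda\mid\mathbf X]-f_\lambda$, the normal equations give
$$\|\varphi\|_n^2+\lambda\|\varphi\|_{\mathcal H}^2=\langle\Delta,\varphi\rangle_n-\langle\Delta,\varphi\rangle .$$
Hence $\|\varphi\|^2\lessapprox\|\Delta\|_n^2+\|\Delta\|^2$ on $\mathcal G$. Off $\mathcal G$, the same bounds hold with an extra fixed power of $n$. The conditional probability bound in Lemma B.3 makes this contribution negligible. Taking expectations proves (i).

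**Part (ii).** Write $E=E(s)$, and suppose that the claim fails. Along a subsequence, there are then $\lambda=\lambda(n)$ with worst-case risk $\lessapprox n^{-E}$. We may assume that $N^{-1}\log(1/\lambda)\to L_\infty\in[-\infty,\infty]$.

*Step 1: fix a design.* We have
$$B_s(z)^2=\sum_j\lambda_j^s\Big(e_j(z)-\sum_i\omega_i(z)e_j(X_i)\Big)^2 .$$
Consider the $n^{o(1)}$ terms of total degree at most $CN$. The expected $\mu$-integral of each is at most the worst-case risk. The same is true of $|\omega|^2$.

For $C$ large, the remaining indices satisfy $\sum'\lambda_j^s\le n^{-3}$. They contribute at most
$$2{\sum_j}'\lambda_j^se_j(z)^2+2|\omega(z)|^2\sum_i{\sum_j}'\lambda_j^se_j(X_i)^2,$$
and the last double sum has mean at most $n^{-2}$.

By Markov's inequality, (3) and (4), we can therefore fix a design in $\mathcal G$ such that all $X_i^{(1)}\in\sqrt NI$ and
$$\int\big(B_s^2+|\omega|^2\big)\,d\mu\lessapprox n^{-E},\qquad\sum_i\chi(X_i)^2\lessapprox n .$$

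*Step 2: extract extrapolation rules.* Fix $x>t$. The unit cube centred at $(x\sqrt N,0,\dots,0)$ contains a point $z_n$ with
$$p(z_n)\big(B_s(z_n)^2+|\omega(z_n)|^2\big)\lessapprox n^{-E}.$$
At this point $\chi(z_n)^{-2}\lessapprox p(z_n)$. The functionals
$$\Lambda_nG=\chi(z_n)^{-1}\Big(f_G(z_n)-\sum_i\omega_i(z_n)f_G(X_i)\Big)$$
form an extrapolation rule at $x$. By (3), $\|\Lambda_n\|_{\sigma\beta}^2\lessapprox p(z_n)B_\sigma(z_n)^2$. By Cauchy–Schwarz, $|\nu_n|^2\lessapprox n\,p(z_n)|\omega(z_n)|^2$. Therefore
$$\|\Lambda_n\|_{s\beta}^2\lessapprox n^{-E},\qquad|\nu_n|^2\lessapprox n^{1-E}.\tag{9}$$

The right side of (1) increases with $\lambda$, while its ratio to $\lambda$ decreases. So for finite $L>\beta\kappa_0=1/s_*$, Lemma B.3(b) gives
$$\|\Lambda_n\|_\beta^2\lessapprox n^{U_{\beta,L}(x)}\ \text{ if }L\le L_\infty,\qquad|\nu_n|^2\lessapprox n^{U_{\beta,L}(x)+L}\ \text{ if }L\ge L_\infty.\tag{10}$$
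Similarly, Lemma B.3(a) gives $|\nu_n|\lessapprox1$ if $L_\infty\le1/s_*$.

*Step 3: the ridge cannot be too small.* Let $L$ be finite with $1/s_*<L\le L_\infty$. Apply Step 2 at a positive maximizer of $U_{\beta,L}$. Lemma B.4, (9) and (10) give
$$0<A(\beta,L)\le1-E.\tag{11}$$
By Lemma B.1(a), $A(\beta,L)\to\infty$ as $L\to\infty$. Hence $L_\infty<\infty$.

*Step 4: the case $s\ge s_*>2$.* Here $E=1$, so (11) forces $L_\infty\le1/s_*<1/2$. Take $f^*=\lambda_1^{s/2}e_1$, and let $T_{\mathbf X}$ be the empirical covariance operator on $\mathcal H$. Then $f^*-\mathbb E\hat f_\lambda=\lambda\,\mathbb E(T_{\mathbf X}+\lambda)^{-1}f^*$. By Jensen's inequality, its $e_1$-coefficient is at least $\lambda_1^{s/2}\lambda/(\lambda+\lambda_1)$. The risk is therefore $\gtrapprox n^{-2/s_*}$, a contradiction.

*Step 5: the case $s<s_*$, $s\ne1$.* Apply Step 2 at a positive maximizer $x$ of $U_{s\beta,1}$. By (9), the rule is $(s\beta,1)$-optimal. Lemma B.4 gives $|\nu_n|^2\gtrapprox n^{1-E}$, and $1-E>0$. Hence $L:=L_\infty>1/s_*$. By (10) and (11),
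$$1-E\le U_{\beta,L}(x)+L\le A(\beta,L)\le1-E .$$
So $x$ also maximizes $U_{\beta,L}$, and by (10) the same rule is $(\beta,L)$-optimal.

Apply Lemma B.5 to both problems, along nested subsequences. It shows that $U_{s\beta,1}-U_{\beta,L}$ is constant on a disc near $0$. Lemma B.6 then gives $s\beta=\beta$, which contradicts $s\ne1$. ∎

## C Auxiliary Results

**Lemma C.1 (Mehler's formula; van Eijndhoven and Meyers, 1990).** For $0<r<1$ and $z,z'\in\mathbb C$,
$$\sum_jr^j\psi_j(z)\psi_j(z')=\frac1{\sqrt{2\pi(1-r^2)}}\exp\Big(-\frac{z^2+z'^2}4+\frac{2rzz'-r^2(z^2+z'^2)}{2(1-r^2)}\Big).$$
For $r=e^{-a}$ and $z'=\bar z$, the exponent is $Q_a(z)$. An entire function $g$ satisfies $\int_{\mathbb C}|g|^2e^{-Q_a}<\infty$ if and only if $g=\sum c_j\psi_j$ with $\sum e^{aj}|c_j|^2<\infty$. The ratio of these two quantities depends only on $a$.

**Lemma C.2 (Gross, Bakry–Émery; see Bakry, Gentil and Ledoux, 2014).** If a probability measure $\mu$ on an interval has density $e^{-V}$ with $V''\ge\rho>0$, then $\operatorname{Ent}(f^2)\le\frac2\rho\int f'^2d\mu$.

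**Lemma C.3 (obstacle regularity; see Caffarelli, 1998).** Let $Q$ be smooth on an open set, and let $U\le Q$ be locally bounded and subharmonic there. Suppose that $U$ cannot be increased on a compact subset while remaining a subharmonic minorant of $Q$. Then $U$ is locally $C^{1,1}$, and it is harmonic on $\{U<Q\}$.

**Lemma C.4 (Ohsawa–Takegoshi extension; Ohsawa, 1988).** Let $\phi$ be continuous and subharmonic on $\mathbb C$, and let $w_0\in\mathbb C$. There is an entire function $G$ with $G(w_0)=e^{\phi(w_0)/2}$ and
$$\int_{\mathbb C}|G|^2e^{-\phi}\,(1+|w-w_0|^2)^{-2}\le C,$$
where $C$ is an absolute constant.

**Lemma C.5 (Kellogg, 1928).** A real polynomial $\Pi$ of degree $m$ on a Euclidean ball $\mathbb B$ of radius $R$, in any dimension, satisfies $\sup_{\mathbb B}|\nabla\Pi|\le m^2R^{-1}\sup_{\mathbb B}|\Pi|$.
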